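# Nested and Cross-Free Hyperplane Arrangements Separating Vertex Classes in n-Cubes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hidden units of a two-layer network of binary neurons form a hyperplane arrangement cutting the $n$-cube. We determine how many units an arbitrary Boolean function requires when crossings among these hyperplanes are limited. A nested arrangement of $(1+o(1))2^n/n$ hyperplanes always suffices, and almost all functions need more than $2^n/(20n)$ hyperplanes if no two may cross. For arrangements composed of $k$ cross-free ones, $1\le k\le 2^n$, the worst case has order $2^n/(n\log_2 2k)$. It is asymptotically equal to $2^n/(n\log_2 k)$ if $k\to\infty$ and $k=2^{o(n)}$.

**Keywords:** feedforward networks, binary units, hypercube, nested hyperplane arrangements, cross-free families, threshold functions

## 1 Introduction

A feedforward network with one hidden layer of binary neurons can realize every Boolean function, and one would like to know how many hidden neurons this takes. Each of them is an affine hyperplane cutting the $n$-cube. The output neuron has to recognize a given vertex class $C$ from the sides of these hyperplanes on which a vertex lies. Let $h(C)$ be the least number of hyperplanes for which this is possible, and let $h_n$ be its maximum over all $C$.

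Wenzel, Ay and Pasemann [15] proved $h_n\le\frac{3}{n+2}2^n$. They use two geometric devices. The first is a *nested* arrangement, whose layers belong alternately to $C$ and to its complement; with it they solve the parity problem. The second, which gives their general bound, cuts pieces off the Hamming balls of a perfect code. In neither device do two hyperplanes *cross*, that is, divide the vertices into four nonempty parts.

For unrestricted arrangements the order of $h_n$ is now known. Counting as in Baum [3] gives $h_n=\Omega(2^n/n^2)$. Johnston [9], improving on [1], showed that every vertex class has an exact cover by $O(2^n/n^2)$ hyperplanes, and Proposition 3.8 of [15] turns this into $h_n=O(2^n/n^2)$. These results do not tell whether the geometry of [15] could have reached the same order, nor how many crossings are needed to reach it. For nested arrangements we know of no published bounds better than order $2^n$ from above and order $2^n/n^2$ from below. For parallel hyperplanes, studied in [2] and [13], the order is $2^n$.

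In section 2 we fix the notation and explain how a separation arises from tilting hyperplanes which cover the vertices. In section 3 we cut the vertex set into an asymptotically minimal number of affinely independent slices. It follows that nested arrangements alone separate every class with $(1+o(1))2^n/n$ hyperplanes, which is less than the general bound of [15]. We also show that $(1+o(1))2^n/(n\log_2k)$ hyperplanes suffice if each may meet fewer than $k$ others, where $k\to\infty$ and $k=2^{o(n)}$. Section 4 contains the matching lower bounds. In particular, the order $2^n/n$ of [15] cannot be improved without crossings, and reaching the order $2^n/n^2$ takes exponentially many pairwise crossing hyperplanes. The last section lists what remains undetermined.

## 2 Problem Formulation and Elementary Results

**Conventions:** Put $W_n=\{1,-1\}^n$, $Q_n=[-1,1]^n$ and $N=2^n$. Logarithms have base 2. A statement holds for *almost all* $C\subseteq W_n$ if the proportion of exceptions tends to 0 as $n\to\infty$. We write $1_T$ for the indicator function of a set $T$, and $[\omega>0]$ for that of $\{\omega>0\}$.

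A subset $T$ of a finite set $U\subseteq\mathbb R^n$ is a *threshold subset* of $U$ if some affine function is positive on $T$ and negative on $U\setminus T$. By the formula of Schläfli and Cover [5], a set of $D\ge1$ points has at most

$$2\sum_{i=0}^n\binom{D-1}{i}\le 2z^{-n}e^{zD}\qquad(0<z\le1)\tag{2.1}$$

threshold subsets. The left side is the exact number for points in general position.

An *$l$-arrangement* $\mathcal H=(H_1,\dots,H_l)$ consists of oriented affine hyperplanes which miss $W_n$. Put $T_i=W_n\cap H_i^+$. As in [15], $\mathcal H$ *separates* $C\subseteq W_n$ if some function $c_0+\sum c_i1_{T_i}$ with real coefficients is positive on $C$ and negative on $W_n\setminus C$. It is a *centered image separation* if some such function equals $1_C$.

**Definition 2.1** Two hyperplanes $H,G$ *cross* if each of the four sets $H^\pm\cap G^\pm$ contains a vertex. An arrangement is *cross-free* if no two of its hyperplanes cross. It is *nested* if $T_1\subseteq\dots\subseteq T_l$.

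**Definition 2.2** Let $\nu(C)$ be the least $l$ such that a nested $l$-arrangement separates $C$. Let $h^{(k)}(C)$ be the least $l$ such that $C$ is separated by an $l$-arrangement which can be partitioned into at most $k$ cross-free arrangements. The maxima over all $C\subseteq W_n$ are denoted by $\nu_n$ and $h_n^{(k)}$.

**Remarks:**

(i) One has $h(C)\le h^{(k)}(C)\le h^{(1)}(C)\le\nu(C)$.

(ii) Crossing hyperplanes meet in $Q_n$, because a plane convex set which meets all four open quadrants contains the origin. If every hyperplane meets fewer than $k$ others in $Q_n$, greedy colouring therefore partitions the arrangement into at most $k$ cross-free ones.

(iii) The arrangements in Proposition 2.6 and Theorem 3.6 of [15] are cross-free. So is the one in Theorem 3.16 of [15] when $n+1$ is a power of 2.

(iv) Linear functions induce at most $N^{2n}$ linear orders of $W_n$. If $l$ parallel hyperplanes separate $C$, then membership in $C$ changes at most $l$ times along one of these orders. Hence almost all $C$ need $(\frac12-o(1))2^n$ parallel hyperplanes.

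Our constructions start from hyperplanes which pass through the vertices.

**Definition 2.3** A *slicing* of $W_n$ is a sequence of nonconstant affine functions $\lambda_1,\dots,\lambda_r$ such that $\lambda_1<\dots<\lambda_r$ on $Q_n$ and every vertex is a zero of some $\lambda_t$. The sets $U_t=W_n\cap\lambda_t^{-1}(0)$ are its *slices*.

The slices partition $W_n$, and the vertices with $\lambda_t>0$ are those of $U_1\cup\dots\cup U_{t-1}$. Since $Q_n$ is compact, the strict inequalities survive small perturbations. Throughout, $\eta$ denotes a sufficiently small positive number.

**Lemma 2.4**

(i) *In a slicing, any slice may be replaced by its one-point subsets.*

(ii) *Assume slicings of $W_m$ and $W_{n'}$ with slices $S_i$ and $V_j$ are given, and $a\ge0$. Then $W_{a+m+n'}$ has a slicing with the slices $W_a\times S_i\times V_j$.*

**Proof.** (i) Choose a linear function $\omega$ which is injective on $W_n$. Replace $\lambda_t$ by the functions $\lambda_t+\eta(\omega-\omega(x))$, $x\in U_t$, in increasing order.

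(ii) Take the functions $(x,u,v)\mapsto\lambda_i(u)+\eta\lambda'_j(v)$ in the lexicographic order of the pairs $(i,j)$. $\square$

**Proposition 2.5** *Assume a slicing with slices $U_1,\dots,U_r$ is given, and $C\subseteq W_n$.*

(i) *If every $C\cap U_t$ is a threshold subset of $U_t$, then $C$ has a nested centered image separation by $r$ hyperplanes, no two of which meet in $Q_n$.*

(ii) *Suppose that on every $U_t$ the function $1_C$ is a linear combination of at most $k-1$ indicator functions of threshold subsets of $U_t$. Then $C$ has a centered image separation by at most $kr$ hyperplanes, each of which meets fewer than $k$ others in $Q_n$.*

**Proof.** (i) Let $\omega_t$ be affine, positive on $U_t\cap C$ and negative on $U_t\setminus C$. Put
$$H_t^+=\{\lambda_t+(-1)^t\eta\,\omega_t>0\}.$$
These hyperplanes are disjoint in $Q_n$. The set $T_t$ consists of $U_1\cup\dots\cup U_{t-1}$ together with $U_t\setminus C$ for odd $t$, and with $U_t\cap C$ for even $t$. Put $T_0=\emptyset$ and $T_{r+1}=W_n$. Then $T_{t+1}\setminus T_t$ lies in $C$ for odd $t$ and misses $C$ for even $t$. Thus $1_C=\sum_{t\text{ odd}}(1_{T_{t+1}}-1_{T_t})$.

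(ii) If $\omega$ is affine and has no zero in $U_t$, then on $W_n$ we have
$$1_{U_t}\cdot[\omega>0]=[\lambda_t+\eta\omega>0]-[\lambda_t-\eta>0].$$
The last term does not depend on $\omega$. So at most $k$ hyperplanes represent $1_{C\cap U_t}$, and we add these representations. Hyperplanes belonging to different $t$ do not meet in $Q_n$. $\square$

**Example 2.6** The planes $x_1+x_2+x_3=\pm1,\pm3$ slice $W_3$ into two points and two triangles. Every subset of an affinely independent set is a threshold subset. Hence each of the 256 vertex classes is separated by slightly moving these four planes.

## 3 Separations along Slicings

We look for slices which are large and yet nearly affinely independent. For a set $Z$ of vertices, let $\operatorname{rk}Z$ be the real rank of the vectors $(1,z)$, $z\in Z$. Let $\operatorname{rk}_pZ$ be their rank modulo an odd prime $p$. Then $\operatorname{rk}_pZ\le\operatorname{rk}Z$.

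**Definition 3.1** A set $V$ of vertices is *$(q,s)$-independent* if every $Z\subseteq V$ with $\operatorname{rk}Z\le q$ satisfies $|Z|\le\operatorname{rk}Z+s$. It is *$(q,s)$-independent modulo $p$* if the same holds with $\operatorname{rk}_p$ in both places.

The second property implies the first. We shall establish it for the solution set of a random congruence. First we recall the base packing theorem of Edmonds [6].

**Proposition 3.2** *Assume $y_1,\dots,y_m$ span a vector space of dimension $f$, and every $A\subseteq\{1,\dots,m\}$ satisfies*
$$m-|A|\ge J\cdot\bigl(f-\dim\operatorname{span}\{y_i:i\in A\}\bigr).$$
*Then there are $J$ pairwise disjoint index sets each of which indexes a basis.*

For even $J$ put $\rho_J=2^{-J}\binom{J}{J/2}$. Then $\rho_4=3/8$, and $\rho_J\to0$ as $J\to\infty$. The next lemma is an inequality of the type introduced by Halász [8]; see also [7].

**Lemma 3.3** *Assume $J\ge2$ is even, $p>J$ is prime, and $R\subseteq\mathbb F_p^m$ is a subspace of dimension $f$. Suppose that for every index set $I$, the vectors of $R$ supported in $I$ form a space of dimension at most $|I|/J$. Then at most $2^m\rho_J^{\,f}$ vectors of $\{1,-1\}^m$ are orthogonal to $R$.*

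**Proof.** Proposition 3.2 applies to the coordinate functionals on $R$. It gives disjoint index sets $A_1,\dots,A_J$ such that $R$ projects bijectively onto each $\mathbb F_p^{A_b}$. By Fourier inversion and Hölder's inequality, the proportion of sign vectors orthogonal to $R$ is
$$p^{-f}\sum_{\xi\in R}\prod_{i=1}^m\cos\frac{2\pi\xi_i}{p}\le\prod_{b=1}^J\Bigl(p^{-f}\sum_{\xi\in R}\prod_{i\in A_b}\cos^J\frac{2\pi\xi_i}{p}\Bigr)^{1/J}=\Bigl(\frac1p\sum_{t\in\mathbb F_p}\cos^J\frac{2\pi t}{p}\Bigr)^f .$$
The last bracket is the probability that a sum of $J$ random signs vanishes modulo $p$. Since $p>J$, it equals $\rho_J$. $\square$

We now count dependent sets column by column, in the manner of Odlyzko's work on spans of random sign vectors [12].

**Lemma 3.4** *Fix $0<\varepsilon<1$ and an even $J\ge4$ with $\rho_J^{\,\varepsilon}\le2^{-8}$. Assume $d$ is sufficiently large, $q\le(1-\varepsilon)d$, $0\le s\le d/(4J)$, and $p$ is a prime with $\mu:=2^d/p\le2^{s+1}d$. Choose $w_0,\dots,w_d\in\mathbb F_p$ uniformly and independently. Then for each $t\in\mathbb F_p$, the set*
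$$V_t=\Bigl\{v\in W_d:\ w_0+\sum_{i=1}^d w_iv_i\equiv t \pmod p\Bigr\}$$
*is $(q,s)$-independent modulo $p$ with probability at least $1-2^{-d/7}$.*

**Proof.** For large $d$ we have $p>J$. Put $f(Z)=|Z|-\operatorname{rk}_pZ$. Any three distinct vertices are independent modulo $p$. Indeed, in some coordinate one of them differs from the other two, so its coefficient in a linear relation vanishes, and then the other two coefficients vanish as well.

If $V_t$ fails to have the property, it contains an inclusion-minimal set $Z$ with $\operatorname{rk}_pZ\le q$ and
$$f(Z)>\min\{s,\ |Z|/(2J)\}.\tag{3.1}$$
Write $j=\operatorname{rk}_pZ$, $f=f(Z)\ge1$ and $m=j+f\ge4$. Every proper subset $Z'$ has $f(Z')\le|Z'|/(2J)$. Deleting one point shows $f-1\le m/(2J)$, so $f\le m/J$ whenever $f\ge2$. Thus one of two cases occurs:

(a) $f(Z')\le|Z'|/J$ for all $Z'\subseteq Z$;

(b) $f=1$, $m<J$, and $f(Z')\le|Z'|/4$ for all $Z'\subseteq Z$.

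Order $Z$, and form the $m\times(d+1)$ matrix with rows $(1,z)$. The space $R$ of relations among its rows satisfies the hypothesis of Lemma 3.3, with $J$ in case (a) and with 4 in case (b). Let $\rho$ be $\rho_J$ or $\rho_4$ accordingly.

Some $j$ columns, including the first, form a basis of the column space and hence determine $R$. Their positions and entries can be chosen in at most $\binom d{j-1}2^{m(j-1)}$ ways. Each other column is orthogonal to $R$ and has at most $2^m\rho^f$ possibilities. A given $Z$ lies in $V_t$ with probability $p^{-j}$, and it has $m!\ge j!$ orderings. For fixed $j$ and $f$, the expected number of such sets in $V_t$ is therefore at most
$$\frac{\mu^j}{j!}\binom d{j-1}\bigl(2^d\rho^{\,d+1-j}\bigr)^f.\tag{3.2}$$

In case (a) we have $2^d\rho^{\,d+1-j}\le2^{-7d}$. By (3.1), either $f>s$ or $f>j/(2J)$, and both imply $sj\le df$. Hence $\mu^j/j!\le2^{sj}e^{2d}\le2^{df+3d}$, and (3.2) is at most $2^{4d-6df}\le2^{-2df}$.

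In case (b), the expression (3.2) is at most
$$(2d)^J\,2^{d/4}\,d^J\,(8/3)^J\,(3/4)^d.$$
Since $\log\frac43-\frac14>\frac17$, summing over $j\le d$ and $f\ge1$ proves the lemma. $\square$

A congruence does not define a hyperplane. We repair this by spending a few coordinates on the quotient by $p$.

**Theorem 3.5** *For every $0<\varepsilon<\frac1{10}$ there is a $\delta>0$ such that the following holds for all sufficiently large $n$. Assume $s$ is an integer with $0\le s\le\delta n$, and $n/2\le M\le2^{s+1}n$. Put $q=\lfloor(1-\varepsilon)n\rfloor$. Then $W_n$ has a slicing with at most $(1+2\varepsilon)2^n/M$ slices, each of which is $(q,s)$-independent and has at most $M$ vertices.*

**Proof.** Put $b=\lceil2\log n\rceil$ and $d=n-b$. Let $p$ be the least prime with $\mu=2^d/p\le(1-\varepsilon)M$. By the prime number theorem, $\mu=(1-\varepsilon-o(1))M$. For small $\delta$ and large $n$, Lemma 3.4 applies with $\varepsilon/2$ in place of $\varepsilon$. Represent the $w_i$ in $\{0,\dots,p-1\}$, and define on $W_d\times W_b$
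$$\Lambda(v,z)=w_0+\sum_{i=1}^dw_iv_i+p\sum_{i=1}^b2^{i-1}\,\frac{1+z_i}{2}.$$

The functions $\Lambda-c$ with $c\in\Lambda(W_n)$ form a slicing. At most $2^b+2n$ of the values $c$ lie in a given residue class $t$. The slice belonging to such a value projects injectively into $V_t$, since $c$ and $v$ determine $z$. Projection does not increase rank, so the slice is $(q,s)$-independent whenever $V_t$ is.

Put $Y_t=|V_t|$. Call $t$ *exceptional* if $V_t$ is not $(q,s)$-independent modulo $p$, or if $Y_t>M$. We claim that for small $\delta$,
$$\mathbb E\bigl(Y_t\cdot1_{\{t\text{ exceptional}\}}\bigr)=o(1).\tag{3.3}$$

Distinct vertices lie in $V_t$ pairwise independently, so $\mathbb EY_t^2\le\mu^2+\mu$. By Lemma 3.4 and the Cauchy–Schwarz inequality, the first kind of exception contributes at most $(\mu+1)2^{-d/14}$.

Now suppose $V_t$ is $(q,s)$-independent modulo $p$ and $Y_t>M$. Put $j=\lfloor\varepsilon n/8\rfloor$, and let $\delta\le\varepsilon/8$. The span of fewer than $j$ points contains at most $j+s\le\varepsilon Y_t/2$ points of $V_t$. Thus $V_t$ contains at least
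$$(1-\varepsilon/2)^jY_t^j\ge(1-\varepsilon/2)^jM^{j-1}Y_t$$
ordered $j$-tuples which are independent modulo $p$. The expected number of all such tuples is at most $\mu^j\le(1-\varepsilon/2)^{2j}M^j$. So the second kind of exception contributes at most $M(1-\varepsilon/2)^j$. As $\mu\le M\le2^{\delta n+1}n$, both contributions tend to 0 for small $\delta$. This proves (3.3).

Cut all slices with exceptional residue into single points, using Lemma 2.4 (i). By (3.3), for some choice of the $w_i$ the number of slices is at most
$$(2^b+2n)\,p\,(1+o(1))=(1+o(1))\frac{2^n}{(1-\varepsilon)M}\le(1+2\varepsilon)\frac{2^n}{M}.\qquad\square$$

**Corollary 3.6** *$W_n$ has a slicing into $(1+o(1))2^n/n$ affinely independent slices.*

**Proof.** Take $s=0$ and $M=q$, and let $\varepsilon$ tend to 0 slowly. $\square$

A hyperplane contains at most $n$ affinely independent points, so this number is asymptotically minimal. These slices take the place of the frames of [15].

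**Theorem 3.7** *Every $C\subseteq W_n$ has a nested centered image separation by at most $(1+o(1))2^n/n$ hyperplanes, no two of which meet in $Q_n$. For almost all $C$, already $(\frac12+o(1))2^n/n$ such hyperplanes suffice.*

**Proof.** The first assertion follows from Corollary 3.6 and Proposition 2.5 (i).

For the second, apply Theorem 3.5 with $s=0$ and $M=2(1-2\varepsilon)n$, and choose $C$ uniformly at random. Consider a slice $U$ with $D$ points. Any $q$ or fewer of them are affinely independent. If $D\le q$, every subset of $U$ is a threshold subset. Otherwise a generic linear map to $\mathbb R^{q-1}$ puts $U$ in general position. By the equality case of the Schläfli–Cover formula and Hoeffding's inequality, $C\cap U$ fails to be a threshold subset with probability at most
$$2^{-(D-1)}\sum_{i\ge q}\binom{D-1}{i}\le e^{-\varepsilon^2n/2}.$$
By Markov's inequality, for almost all $C$ the failing slices contain at most $2^n/n^2$ vertices. Cut them into single points, apply Proposition 2.5 (i), and let $\varepsilon$ tend to 0 slowly. $\square$

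**Remark:** All these hyperplanes can be taken arbitrarily close to parallel. Comparison with Remark (iv) in section 2 shows that arbitrarily small tilts save a factor of at least $(1-o(1))n$ for almost all classes.

We now allow crossings among the hyperplanes of one slice. Call $B\subseteq V$ *flat in $V$* if $V\cap\operatorname{aff}B=B$. In this case some affine function $\omega_B$ vanishes on $B$ and nowhere else on $V$.

**Lemma 3.8** *Assume $V$ is $(q,s)$-independent, where $q,s$ are integers with $q>2s$. Then every $Y\subseteq V$ is a disjoint union of at most $|Y|/(q-2s)+2s+1$ sets which are flat in $V$.*

**Proof.** Let $Y_0\subseteq V$ have at most $q$ points, and choose an affine basis $B_0$ of $Y_0$. At most $s$ points of $V\cap\operatorname{aff}Y_0$ lie outside $B_0$; in particular $|B_0|\ge|Y_0|-s$. For each of these points, delete from $B_0$ one point occurring in its affine expansion. What remains is flat in $V$ and has at least $|Y_0|-2s$ points.

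Hence we can remove flat sets of size at least $q-2s$ from $Y$ until fewer than $q$ points are left. The rest consists of one flat set and at most $2s$ single points. $\square$

The next proof combines Lupanov's grouping of columns with equal patterns [11] with Baum's hyperplanes through batches of points [3]. Products of flat sets also underlie [9]. To obtain the constant 1, we spend only one hyperplane on each product and cancel all unwanted half-spaces together afterwards.

**Theorem 3.9** *For every $\varepsilon>0$ there are $k_0$ and $\delta>0$ with the following property. If $k_0\le k\le2^{\delta n}$, then every $C\subseteq W_n$ has a centered image separation by at most*
$$(1+\varepsilon)\frac{2^n}{n\log k}$$
*hyperplanes, each of which meets fewer than $k$ others in $Q_n$.*

**Proof.** It suffices to obtain the factor $1+O(\varepsilon)$ for small $\varepsilon$. Put
$$y=\log k,\quad a=\lceil2\log y\rceil,\quad m=\lfloor y\rfloor-2a-1,\quad s=m+a,\quad n'=n-s.$$
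By the choice of $k_0$ and $\delta$, we may assume that $y$ is large and $y/n$ is small in terms of $\varepsilon$.

Slice $W_m$ by Corollary 3.6. Slice $W_{n'}$ by Theorem 3.5, with $M=2^sn'$ and $q=\lfloor(1-\varepsilon)n'\rfloor$. Lemma 2.4 (ii) yields a slicing of $W_n$ into
$$r\le(1+O(\varepsilon))\,\frac{2^m}{m}\cdot\frac{2^{n'}}{2^sn'}\tag{3.4}$$
slices $U=W_a\times S\times V$. Here $S$ is affinely independent with $|S|\le m$, and $V$ is $(q,s)$-independent with $|V|\le M$. Fix such a slice.

For $x_0\in W_a$, group the points $v\in V$ by their patterns $A=\{u\in S:(x_0,u,v)\in C\}$. There are at most $2^m$ groups. Lemma 3.8 splits them into altogether at most
$$\beta:=\frac{M}{q-2s}+2^m(2s+1)=(1+O(\varepsilon))\,2^s$$
flat sets; here we used $2^a\ge y^2$. Thus $C\cap U$ is a disjoint union of at most $2^a\beta$ products $\{x_0\}\times A\times B$, where $B$ is flat in $V$.

For each product there is an affine function $\theta(x,u)$ which is positive on $\{x_0\}\times A$ and negative elsewhere on $W_a\times S$. Indeed, take one which separates $A$ within $S$, and subtract a large multiple of $a-\langle x_0,x\rangle$. On $U$, the function $\omega_B(v)+\eta\theta(x,u)$ has no zero, and
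$$[\omega_B(v)+\eta\theta(x,u)>0]=1_{\{x_0\}\times A\times B}+[\omega_B(v)>0].$$
Summing over all products gives $1_C+g(v)$, where $g$ depends only on $v$ and takes integer values between 0 and $2^a\beta$.

Since $a+s=\lfloor y\rfloor-1$, we have
$$k':=\lfloor(2^a+2y+3)\beta\rfloor=(1+O(\varepsilon))\,2^{a+s}\le k.$$
In particular, $g$ has at most $y+1$ binary digits. The set on which a given digit equals 1 is a disjoint union of at most $\beta$ flat sets. For each of these, $1_B=[\omega_B+\eta>0]-[\omega_B-\eta>0]$ on $V$. Subtracting $g$, we express $1_C$ on $U$ by at most $(2^a+2y+2)\beta$ indicator functions of threshold subsets, hence by at most $k'-1$.

By Proposition 2.5 (ii) and (3.4), the required separation exists and has at most
$$k'r\le(1+O(\varepsilon))\frac{2^n}{mn'}=(1+O(\varepsilon))\frac{2^n}{n\log k}$$
hyperplanes. $\square$

## 4 Lower Bounds for Almost All Vertex Classes

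The usual counting argument allows $n^2$ bits for each hyperplane. We show that in an arrangement with few crossings, some hyperplane has a much shorter description in terms of the others. Either it cuts off few vertices, or it lies between two hyperplanes which differ on few vertices.

We begin with the first alternative. Small threshold sets were counted by Zuev and Lipkin [16] in their study of unions of half-spaces. We derive the estimate we need from the parameters of Chow [4].

**Lemma 4.1** *Assume $K\ge1$. Then $W_n$ has at most $(44K\log2K)^n$ nonempty threshold subsets with at most $Kn$ elements.*

**Proof.** Identify $W_n$ with $\{0,1\}^n$. After one of $2^n$ reflections, such a set has the form $T=\{x:\langle w,x\rangle<\theta\}$, where $w\ge0$, $\theta>0$, and equality holds at no vertex.

The numbers $d_i=\sum_{x\in T}x_i$ determine $T$ among the sets of this form. Indeed, if $T'\ne T$ had the same numbers and $|T|\le|T'|$, we would get
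$$0<\sum_x\bigl(1_T(x)-1_{T'}(x)\bigr)\bigl(\theta-\langle w,x\rangle\bigr)=\theta\,(|T|-|T'|)\le0.$$

Let $|x|$ be the number of ones in $x$. The set $T$ is closed downwards, so $x\in T$ and $x_i=1$ imply $d_i\ge2^{|x|-1}$. With $\gamma(d)=d/\log2d$ and $\gamma(0)=0$, this gives
$$\sum_{i=1}^n\gamma(d_i)\le\sum_{i=1}^n\ \sum_{x\in T,\,x_i=1}\frac1{|x|}\le Kn.$$
Hence there are at most $\bigl(e\sum_{d\ge0}e^{-\gamma(d)/K}\bigr)^n$ possible vectors $(d_i)$.

Suppose $d\ge1$ and $\gamma(d)\le Ku$. From $\log2d\le2\sqrt d$ we get $d\le4K^2u^2$, and then $d\le Ku\log 2d\le Ku(3+2\log K+2u)$. Therefore
$$\sum_{d\ge0}e^{-\gamma(d)/K}=\int_0^\infty|\{d:\gamma(d)\le Ku\}|\,e^{-u}\,du\le1+K(7+2\log K)\le8K\log2K.$$
Since $2\cdot e\cdot8<44$, the lemma follows. $\square$

For each hyperplane of an arrangement $\mathcal H$, take the vertices on the side not containing $(1,\dots,1)$. Let $\mathcal F(\mathcal H)$ be the family of the distinct nonempty sets so obtained. It determines which classes $\mathcal H$ separates. Two hyperplanes cross exactly when their sets intersect and neither contains the other.

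**Definition 4.2** A family of nonempty threshold subsets of $W_n$ is *$\kappa$-reducible* if every subfamily with $m\ge1$ members contains

- a member $T$ with $|T|\le\kappa N/m$, or
- members $T'\subsetneq T\subsetneq T''$ with $|T''\setminus T'|\le\kappa N/m$.

Part (ii) of the next lemma adapts Lomonosov's argument for families without many pairwise crossing sets; see [10].

**Lemma 4.3**

(i) *If $\mathcal H$ can be partitioned into $k$ cross-free arrangements, then $\mathcal F(\mathcal H)$ is $4k$-reducible.*

(ii) *If $\mathcal H$ has no $k+1$ pairwise crossing hyperplanes, then $\mathcal F(\mathcal H)$ is $4kn$-reducible.*

**Proof.** Consider a subfamily with $m\ge1$ members. Suppose all members have more than $D$ elements, and $|T''\setminus T'|>D$ whenever $T'\subsetneq T\subsetneq T''$. It suffices to show $m<4kN/D$ in case (i) and $m<4knN/D$ in case (ii). By looking at every second member, we see that each chain $T_1\subsetneq\dots\subsetneq T_c$ satisfies
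$$c\le2+2\,|T_c\setminus T_1|/D.\tag{4.1}$$

(i) In a nonempty cross-free part, any two sets are disjoint or comparable. So they form a forest under inclusion. If it has $b$ leaves, then $bD<N$, and fewer than $b$ members have two or more children.

Start a chain at each leaf and at each member with two or more children, and continue it upwards as long as the parent has only one child. This partitions the forest into fewer than $2b$ chains. The leaves and the differences $T_c\setminus T_1$ of these chains are pairwise disjoint. By (4.1), the part has at most $4b+2(N-bD)/D<4N/D$ members.

(ii) Fix $0\le i<n$, and consider the members with $2^i\le|T|<2^{i+1}$. Among those containing a given vertex, incomparable members cross. By Dilworth's theorem they can be partitioned into at most $k$ chains. As $|T_1|>D$, (4.1) gives $c<2|T_c|/D<2^{i+2}/D$ for each chain. Counting incidences with vertices shows that there are fewer than $4kN/D$ members for this $i$. $\square$

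**Theorem 4.4** *Assume $n\ge2$ and $k\ge1$, and put*
$$\alpha=\alpha(k)=\log k+2\log\log2k+20.$$
*Consider the arrangements $\mathcal H$ with at most $2^n/(\alpha n)$ hyperplanes for which $\mathcal F(\mathcal H)$ is $4k$-reducible. The proportion of classes $C\subseteq W_n$ separated by at least one of them is at most $2^{1-N/(2\alpha)}$.*

**Proof.** Put $L=N/(\alpha n)$, $l=\lfloor L\rfloor$ and $K=4k\alpha$. If $l=0$, only two classes are separated and the claim is clear, so let $l\ge1$. For $1\le m\le l$ put $K_m=KL/m\ge1$; thus $4kN/m=K_mn$.

Let $F_m$ be the number of $4k$-reducible families with at most $m$ members, so $F_0=1$. A family with exactly $m$ members arises from one with $m-1$ members by adding a set $T$ as in Definition 4.2. In the first alternative, Lemma 4.1 counts the choices for $T$. In the second, there are at most $m^2\le4^n$ choices for $T'$ and $T''$, and $T\setminus T'$ is a threshold subset of $T''\setminus T'$. Using (2.1) with $z=1/K_m$, we get
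$$\frac{F_m}{F_{m-1}}\le1+(44K_m\log2K_m)^n+2(4eK_m)^n\le(64K_m\log2K_m)^n.$$

We have $\prod_{m\le l}(L/m)\le e^L$ and $\log2K_m\le(1+\log(L/m))\log2K$. The inequality between the arithmetic and geometric means gives
$$\prod_{m\le l}\Bigl(1+\log\frac Lm\Bigr)\le\Bigl(1+\frac Ll\log e\Bigr)^l\le(1+\log e)^L.$$
Since $64e(1+\log e)<512$, it follows that $F_l\le(512K\log2K)^{nL}$.

A given family maps $W_n$ to at most $N$ points of $\mathbb R^l$. By the left side of (2.1), it separates at most $2N^l$ classes. Altogether at most $2(1024K\log2K)^{N/\alpha}$ classes are separated.

Finally put $y=\log2k\ge1$. Then $\alpha=y+2\log y+19\le20y$, and $\log2K=y+2+\log\alpha\le8y$. Hence
$$1024K\log2K\le655360\,ky^2<2^{\alpha-1/2},$$
which proves the theorem. $\square$

For nested arrangements, bisection gives a better constant.

**Proposition 4.5** *Fix $\alpha\ge1$, and put $l=\lfloor N/(\alpha n)\rfloor$. There are at most $(4e\alpha)^{N/\alpha}\,2^{o(N)}$ sequences $T_1\subseteq\dots\subseteq T_l$ of threshold subsets of $W_n$. In particular, $\nu(C)>2^n/(6.1\,n)$ for almost all $C$.*

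**Proof.** Put $T_0=\emptyset$, and $T_i=W_n$ for $i>l$. For $j=n,n-1,\dots,1$ in turn, choose those $T_i$ for which $i\le l$ is an odd multiple of $2^{j-1}$. Their number is $l_j\le l/2^j+1$.

Each of them lies between the known sets $T_{i-2^{j-1}}$ and $T_{i+2^{j-1}}$. For fixed $j$, the differences of these pairs of sets are disjoint. By (2.1) with $z_j=2^{-j}/\alpha$, step $j$ offers at most $(2z_j^{-n})^{l_j}e^{z_jN}$ choices. As $\sum_{j\ge1} j2^{-j}=2$, the logarithm of the total number is at most
$$\frac N\alpha\,(2+\log\alpha+\log e)+l+O(n^3).$$

A class separated by such a sequence is one of the at most $2^{l+1}$ unions of its layers. Shorter sequences may be extended by repetition. Since $4e\cdot6.1<2^{6.1}$, the last assertion follows. $\square$

As a by-product we can count the *pseudo-sweeps* of the cube [14], by which we mean the orderings of $W_n$ all of whose initial segments are threshold subsets. Only $2^{O(n^2)}$ of them come from linear functions.

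**Corollary 4.6** *The number $P_n$ of pseudo-sweeps of $W_n$ satisfies*
$$(e^{-1}-o(1))\,n\le P_n^{1/2^n}\le(4+o(1))\,n.$$

**Proof.** List the $r$ slices of Corollary 3.6 in turn, each in an arbitrary order. Every initial segment is then cut off by some $\lambda_t+\eta\omega$. By convexity, $P_n\ge\prod_t|U_t|!\ge(N/(er))^N$.

Conversely, Proposition 4.5 with $\alpha=1$ counts the choices for the initial segments whose lengths are multiples of $n$. Each choice has at most $(n!)^{N/n+1}$ completions. $\square$

We now collect the results of sections 3 and 4.

**Theorem 4.7**

(i) *For large $n$ one has*
$$\frac{2^n}{20\,n}<h_n^{(1)}\le\nu_n\le(1+o(1))\frac{2^n}{n}.$$
*Almost all $C$ satisfy $h^{(1)}(C)>2^n/(20n)$ and*
$$\frac{2^n}{6.1\,n}<\nu(C)\le(1+o(1))\frac{2^n}{2n}.$$

(ii) *Uniformly for $1\le k\le2^n$, one has $h_n^{(k)}=\Theta\bigl(2^n/(n\log2k)\bigr)$.*

(iii) *If $k\to\infty$ and $\log k=o(n)$, then*
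$$h_n^{(k)}=(1+o(1))\frac{2^n}{n\log k}.$$

*Statements (ii) and (iii) also hold for $h^{(k)}(C)$ and almost all $C$. They remain true under the stronger requirement that each hyperplane meet fewer than $k$ others in $Q_n$. If moreover $\log k/\log n\to\infty$, then (iii) remains true under the weaker requirement that no $k+1$ hyperplanes cross pairwise.*

**Proof.** The lower bounds follow from Lemma 4.3, Theorem 4.4 and Proposition 4.5. For the last assertion, use Theorem 4.4 with $kn$ in place of $k$.

The upper bounds are Theorems 3.7 and 3.9. In (ii), take $k_0$ and $\delta$ from Theorem 3.9 with $\varepsilon=1$. Use Theorem 3.7 if $k<k_0$, and replace $k$ by $\lfloor2^{\delta n}\rfloor$ if $k>2^{\delta n}$. $\square$

## 5 Conclusions

Theorem 4.7 shows how far the bound of [15] can be improved while keeping its geometry. The constant can be lowered, even by nested arrangements, whose hidden layer produces a unary code and whose output weights merely alternate in sign. The order $2^n/n$ cannot be lowered without crossings, and the gain from crossings is only logarithmic. By Lemma 4.3 (ii) and Theorem 4.4, for fixed $c\ge1$ and almost all $C$, every separation by at most $c\,2^n/n^2$ hyperplanes contains $2^{n/c-O(\log n)}$ which cross pairwise.

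Three points are not settled here. First, we have not determined the leading constant for nested or for cross-free arrangements. For nested arrangements and almost all classes, our bounds are $1/6.1$ and $1/2$. Second, when $\log k$ is proportional to $n$, we obtain only the order of $h_n^{(k)}$, since Theorem 3.5 requires $s$ to be small compared with $n$. Third, if one only forbids $k+1$ pairwise crossing hyperplanes, our lower bound has $kn$ in place of $k$. For $k=n^{o(1)}$ it therefore does not match the upper bound. The refinements of Lomonosov's argument in [10] may help in this range.
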